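# On the Local Single-Valuedness of the Pre-Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meinhardt (2015) considers a TU game whose pre-kernel is a single point, interior to its payoff equivalence class. His main theorem asserts that this point is also the entire pre-kernel of every related game within a certain distance $\mathsf C$. We show that the assertion is false for $\mathsf C$, and for every fixed positive fraction of $\mathsf C$. We prove it in a few lines for a corrected positive bound, which is the largest one under which the pre-kernel and its most effective coalitions stay unchanged. The proof uses only that the pre-kernel is non-empty and that the projection of a polyhedron is closed. We also show that the pre-kernel is a linear function near the default game, and that the pre-nucleolus is preserved up to the distance $\mathsf C/2$.

## 1 Introduction

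The pre-kernel always contains the pre-nucleolus, and for some classes of games it contains nothing else. Maschler et al. (1972) proved this for convex games, and Arin and Katsev (2013) gave a shorter proof. In general, however, the kernel need not even be connected (Kopelowitz, 1967; Stearns, 1968).

Building on the dual representation in Meinhardt (2013), Meinhardt (2015, Theorem 4.4) proposed to carry single-valuedness from one game to others. He starts from a default game with a sole pre-kernel point and varies the coalition values so that the most effective coalitions at this point keep balanced excesses. The theorem says that these *related games* have the same sole pre-kernel point. Its proof uses pseudo-inverses, transition matrices between subspaces of excesses, inscribed ellipsoids and Kohlberg's criterion. The result is announced again in Meinhardt (2024) and applied in Meinhardt (2025). We know of no independent proof. Our numbered references and objections concern the 2015 version.

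The theorem cannot be proved as stated, because the variations it admits are too large. We give two counterexamples. We also prove the theorem, for the same default games and with the same conclusion, after replacing the bound on the variation by one that is optimal in the sense of Remark 4.1.

Two ideas in the proof are classical. The decomposition of the kernel into finitely many polyhedra goes back to Davis and Maschler (1965) and Maschler and Peleg (1966). Discarding the pieces of a polyhedral graph whose projections miss a given parameter is a device of Robinson (1981). Payoff equivalence classes and related games are Meinhardt's notions.

Section 2 fixes the notation. Section 3 states Meinhardt's assertion and describes the pre-kernel by polyhedra. Section 4 contains the proof, followed by the counterexamples. Sections 5 and 6 treat continuity and the pre-nucleolus, and Section 7 concludes.

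## 2 Some Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. The **games** $v:2^N\to\mathbb R$ with $v(\emptyset)=0$ form a vector space $\mathcal G$, normed by $\|v\|:=\max_S|v(S)|$. A vector $y\in\mathbb R^n$ is identified with the additive game $y(S):=\sum_{k\in S}y_k$. We write $\mathbf 1_k$ for the $k$-th unit vector and $|\cdot|_2$ for the Euclidean norm.

The **excess** of $S$ at $y$ is $e^v(S,y):=v(S)-y(S)$. For $i\ne j$, let $\mathcal G_{ij}$ be the set of coalitions containing $i$ but not $j$, and put
$$s_{ij}(y,v):=\max_{S\in\mathcal G_{ij}}e^v(S,y).$$
A coalition attaining this maximum is **most effective** for $(i,j)$ at $y$. The **pre-kernel** is
$$\mathrm{PrK}(v):=\{y\in\mathbb R^n \mid y(N)=v(N),\ s_{ij}(y,v)=s_{ji}(y,v)\text{ for all }i\neq j\}.$$
The **pre-nucleolus** $\nu(v)$ is the unique $y$ with $y(N)=v(N)$ whose decreasingly ordered vector of excesses is lexicographically minimal.

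We quote three standard facts. The third is needed only in Section 6.

- **(F1)** For every game, $\nu(v)\in\mathrm{PrK}(v)$. In particular, the pre-kernel is non-empty (Schmeidler, 1969; Peleg and Sudhölter, 2007, Chap. 5).
- **(F2)** A linear image of a convex polyhedron is a convex polyhedron, and hence closed (Rockafellar, 1970, Theorem 19.3).
- **(F3)** The map $\nu:\mathcal G\to\mathbb R^n$ is continuous (Schmeidler, 1969; Peleg and Sudhölter, 2007, Chap. 9).

The examples also use equal treatment. If $v$ is invariant under exchanging $i$ and $j$, then replacing $i$ by $j$ in each coalition of $\mathcal G_{ij}$ gives $s_{ij}(y,v)+y_i=s_{ji}(y,v)+y_j$. For such a pair,
$$s_{ij}(y,v)=s_{ji}(y,v)\iff y_i=y_j. \tag{2.1}$$

## 3 A Polyhedral Pre-Kernel Representation

A **selection** is a family $\tau=(T_{ij})_{i\ne j}$ with $T_{ij}\in\mathcal G_{ij}$. In a given game, each $y\in\mathbb R^n$ induces a selection: for each pair, take the lexicographically first among the most effective coalitions of smallest size. The vectors inducing the same selection form a **payoff equivalence class**.

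Fix a default game $v$ and a point $x\in\mathrm{PrK}(v)$. Let $\sigma=(S_{ij})$ be the selection induced by $x$, and let $[\gamma]$ be the class of $x$. Define a linear map on games, and hence on payoff vectors, by
$$L(u):=\Big(\big(u(S_{ij})-u(S_{ji})\big)_{i<j},\ u(N)\Big).$$
The coalitions $S_{ij}$ are most effective throughout $[\gamma]$. Therefore
$$\text{for } y\in[\gamma]:\qquad y\in\mathrm{PrK}(v)\iff L(y)=L(v). \tag{3.1}$$

**Definition 3.1.** A game $w$ is **related** to $v$ if $L(w)=L(v)$.

In the notation of Meinhardt (2015), $L(u)=\boldsymbol{\mathcal V}^\top u$ for games and $L(y)=-\mathbf E^\top y$ for vectors. So the related games are exactly the games $v+\mu v^\Delta$ of his Lemma 4.3.

His bound on their distance from $v$ is defined as follows (Lemma 4.4 and Theorem 4.1 there). Let $\bar c$ be the supremum of all $c>0$ for which the ellipsoid $\{y : |L(y-x)|_2^2\le c\}$ lies in $[\gamma]$, with $\bar c:=0$ if there is no such $c$. Then
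$$\mathsf C:=\min_{i\ne j}\frac{\sqrt{\bar c}}{|L(\mathbf 1_j-\mathbf 1_i)|_2}. \tag{3.2}$$

**Assertion** (Meinhardt, 2015, Theorem 4.4)**.** *If $[\gamma]$ has non-empty interior and $\mathrm{PrK}(v)=\{x\}$, then $\mathrm{PrK}(w)=\{x\}$ for every related game $w$ with $\|w-v\|\le\mathsf C$.*

The wording of his Theorem 4.4 does not repeat the restriction $\|w-v\|\le \mathsf C$, but its proof uses it. Our counterexamples satisfy the restriction, so they refute both readings.

Meinhardt treats $x$ as an interior point of $[\gamma]$ and works with $\bar c>0$. If $x$ is a boundary point, then $\mathsf C=0$ and the assertion concerns only $w=v$. The relevant hypothesis is thus
$$\mathrm{PrK}(v)=\{x\}\quad\text{and}\quad x\in\operatorname{int}[\gamma]. \tag{H}$$

We now let the game vary. For a selection $\tau$, call $y$ a **$\tau$-point** of $w$ if
$$y(N)=w(N),\qquad e^w(T_{ji},y)=e^w(T_{ij},y)\ge e^w(T,y)\quad\text{for all } i\ne j,\ T\in\mathcal G_{ij}. \tag{3.3}$$
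This says that $y\in\mathrm{PrK}(w)$ and that each $T_{ij}$ is most effective at $y$ in $w$. Every pre-kernel element is therefore a $\tau$-point for some $\tau$. Put
$$\mathcal F:=\{w\in\mathcal G\mid w\text{ has a $\tau$-point for some }\tau\ne\sigma\}.$$

**Lemma 3.1.** *The set $\mathcal F$ is closed.*

*Proof.* For fixed $\tau$, (3.3) is a finite system of linear equations and weak inequalities in the pair $(w,y)$. By (F2), its solution set has a closed projection to $\mathcal G$. There are only finitely many selections. ∎

The bound that replaces $\mathsf C$ is
$$\rho:=\inf\{\|w-v\| : w\in\mathcal F,\ L(w)=L(v)\},\qquad \inf\emptyset:=\infty .$$
It is the least of the values of finitely many linear programs, one for each $\tau\neq\sigma$.

## 4 The Uniqueness of the Pre-Kernel for Related Games

**Lemma 4.1.** *Under* (H), *the only $y\in\mathbb R^n$ with $L(y)=L(v)$ is $x$.*

*Proof.* By (3.1), $L(x)=L(v)$. If also $L(y)=L(v)$, then $x+t(y-x)$ solves the same equation, and it lies in $[\gamma]$ for small $t>0$. By (3.1) it belongs to $\mathrm{PrK}(v)=\{x\}$. Hence $y=x$. ∎

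**Theorem 4.1.** *Under* (H) *we have $v\notin\mathcal F$ and $\rho>0$. Every related game $w\notin\mathcal F$, and in particular every related game with $\|w-v\|<\rho$, satisfies $\mathrm{PrK}(w)=\{x\}$.*

*Proof.* For $T\in\mathcal G_{ij}\setminus\{S_{ij}\}$, the affine function $y\mapsto e^v(S_{ij},y)-e^v(T,y)$ is non-constant, and it is non-negative on $[\gamma]$. It is therefore positive at the interior point $x$:
$$e^v(S_{ij},x)>e^v(T,x)\qquad\text{for all } i\ne j,\ T\in\mathcal G_{ij}\setminus\{S_{ij}\}. \tag{4.1}$$
A $\tau$-point of $v$ must equal $x$, and then (4.1) forces $\tau=\sigma$. So $v\notin\mathcal F$, and $\rho>0$ by Lemma 3.1.

Let $w\notin\mathcal F$ be related to $v$, and let $y\in\mathrm{PrK}(w)$. Then $y$ is a $\sigma$-point of $w$, so $L(y)=L(w)=L(v)$. Lemma 4.1 gives $y=x$. Since $\mathrm{PrK}(w)$ is non-empty by (F1), it equals $\{x\}$. ∎

**Remark 4.1.** The theorem has a converse. A related game $w$ lies outside $\mathcal F$ *if and only if* $\mathrm{PrK}(w)=\{x\}$ and each $S_{ij}$ is still the only most effective coalition for $(i,j)$ at $x$. Indeed, when $\mathrm{PrK}(w)=\{x\}$, the game $w$ has a $\tau$-point exactly when $\tau$ consists of most effective coalitions at $x$. Thus $\rho$ is the largest radius below which all related games keep both the pre-kernel and its most effective coalitions.

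The rest of this section shows that the bound had to be changed. We first compute $\mathsf C$ in a simple case.

**Lemma 4.2.** *Let $n\ge3$ and $S_{ij}=\{i\}$ for all $i\ne j$. Let $g(T)$ be the amount by which $e^v(T,x)$ falls short of the common excess of the singletons at $x$. Then*
$$\mathsf C=\min_{2\le|T|\le n-1}\frac{g(T)}{\sqrt{2(|T|-1)}}.$$

*Proof.* For $u\in\mathbb R^n$ we have
$$|L(u)|_2^2=\sum_{i<j}(u_i-u_j)^2+u(N)^2=n|u|_2^2 .$$
So the ellipsoids are balls around $x$. If $r$ is the radius of the largest one in $[\gamma]$, then $\bar c=nr^2$ and $\mathsf C=r/\sqrt2$.

Ties are broken in favour of singletons. Hence $x+u\in[\gamma]$ if and only if $u(T\setminus\{i\})\ge-g(T)$ whenever $i\in T$ and $2\le|T|\le n-1$. The hyperplane bounding such a constraint has distance $g(T)/\sqrt{|T|-1}$ from the origin, and $r$ is the least of these distances. ∎

**Example 4.1.** Let $n=3$, $v(N)=3$, and $v(S)=0$ otherwise. By (2.1), the pre-kernel consists of $x=(1,1,1)$. Singletons have excess $-1$ and pairs have excess $-2$. So (H) holds, $S_{ij}=\{i\}$, and $\mathsf C=1/\sqrt2$.

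Obtain $w$ by lowering the value of each singleton by $2/3$ and raising that of $\{1,2\}$ by $2/3$. Then $w$ is related to $v$ and $\|w-v\|=2/3<\mathsf C$. However,
$$s_{13}(x,w)=-4/3\ne-5/3=s_{31}(x,w).$$
Thus $x\notin\mathrm{PrK}(w)$, and the Assertion is false. $\#$

Halving $\mathsf C$ keeps $x$ in the pre-kernel, as Theorem 6.1 will show. The next example shows that no constant factor restores uniqueness.

**Example 4.2.** Let $A=\{1,2,3,4\}$, $B=\{5,6,7\}$ and $N=A\cup B$. Call a coalition *special* if it consists of three members of $A$ and one of $B$. Call a proper coalition *ordinary* if it has at least two members and is not special. For $p,m\ge0$, let $g(S)$ be $0$ on singletons, $p$ on special coalitions and $m$ on ordinary ones. Define
$$v_{p,m}(N):=70,\qquad v_{p,m}(S):=10(|S|-1)-g(S)\quad\text{for }\emptyset\ne S\ne N.$$
With $x:=(10,\dots,10)$ and $z:=(3,3,3,3,-4,-4,-4)$, we claim that
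$$\mathrm{PrK}(v_{p,m})=\{x\}\cup\{x-tz \mid p/2\le t\le (m-p)/7\}. \tag{4.2}$$

By (2.1) and efficiency, the pre-kernel consists of those vectors $x-tz$, $t\in\mathbb R$, at which $s_{ab}=s_{ba}$ for $a\in A$ and $b\in B$. The excess of a non-empty proper coalition $S$ at $x-tz$ is $t\,z(S)-g(S)-10$.

Special coalitions have $z(S)=5$, and they occur in both $\mathcal G_{ab}$ and $\mathcal G_{ba}$. On ordinary coalitions, the extreme values of $z(S)$ are $-5$ and $12$ in $\mathcal G_{ab}$, and $-12$ and $2$ in $\mathcal G_{ba}$. Hence
$$
\begin{aligned}
s_{ab}+10&=\max\{3t,\ 5t-p,\ 12t-m,\ -5t-m\},\\
s_{ba}+10&=\max\{-4t,\ 5t-p,\ 2t-m,\ -12t-m\}.
\end{aligned}
$$
There are three cases.

1. If $t=0$, both maxima are $0$.
2. If $t<0$, the first three terms of the upper line are less than $-4t$, and the fourth is less than $-12t-m$. So $s_{ab}<s_{ba}$.
3. If $t>0$, every term of the lower line other than $5t-p$ is less than $3t$, and so is $-5t-m$. The maxima are therefore equal exactly when $5t-p\ge\max\{3t,\,12t-m\}$, that is, when $p/2\le t\le(m-p)/7$.

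This proves (4.2).

Now let $0<\eta\le1$, and put $v:=v_{2,\,9-\eta}$ and $w:=v_{2,9}$. In both games the singletons are the only most effective coalitions at $x$. By (4.2), $v$ satisfies (H). Lemma 4.2 gives
$$\mathsf C=\min\{2/\sqrt6,\ (9-\eta)/\sqrt{10}\}=\sqrt{2/3},$$
whatever the value of $\eta$. The two games agree on singletons and on $N$, so $w$ is related to $v$, and $\|w-v\|=\eta$. Nevertheless,
$$\mathrm{PrK}(w)=\{x,y\},\qquad y=(7,7,7,7,14,14,14).$$
Since $\eta$ can be arbitrarily small, the Assertion fails with $\kappa\mathsf C$ in place of $\mathsf C$ for every constant $\kappa>0$. $\#$

**Remark 4.2.** The example locates a gap in the original argument. The proofs of Propositions 4.1 and 4.3 in Meinhardt (2015) take the coalitions selected at $y$ in the related game. They conclude that $y\in\mathrm{PrK}(v)$ if these coalitions have balanced excesses in $v$. But these coalitions need not be most effective in $v$. In Example 4.2 they all have excess $-7$ at $y$ in both games, whereas $e^v(A,y)=-7+\eta$.

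**Remark 4.3.** For a positive bound it is not enough that $[\gamma]$ has interior points. By (4.2), the game $v_{0,0}$ has pre-kernel $\{x\}$, and the class of $x$ is the full-dimensional orthant $x+\mathbb R^7_+$. The related games $v_{2\eta,9\eta}$ tend to $v_{0,0}$ as $\eta\downarrow0$, yet each has the two pre-kernel points $x$ and $x-\eta z$.

## 5 On the Continuity near the Default Game

The same argument applies to games that are not related to $v$.

**Corollary 5.1.** *Under* (H), *the pre-kernel is single-valued on the open neighbourhood $\mathcal G\setminus\mathcal F$ of $v$, and it agrees there with a linear map. It is constant on the convex set of related games $w$ with $\|w-v\|<\rho$.*

*Proof.* By Lemma 4.1, the restriction of $L$ to $\mathbb R^n$ is injective, so it has a linear left inverse $M$. If $w\notin\mathcal F$, every $y\in\mathrm{PrK}(w)$ is a $\sigma$-point, and hence $y=ML(y)=ML(w)$. By (F1), $\mathrm{PrK}(w)=\{ML(w)\}$. The last statement is Theorem 4.1. ∎

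This replaces Theorems 5.1 and 5.2 of Meinhardt (2015), which also fail with the bound $\mathsf C$. Indeed, the games $v_{2,m}$ with $17/2\le m\le9$ are related to $v_{2,17/2}$ and lie within distance $\mathsf C$ of it. By (4.2), the pre-kernel on this segment is neither single-valued nor lower hemi-continuous at $m=9$.

## 6 Preserving the Pre-Nucleolus

The bound $\mathsf C$ does not control the whole pre-kernel, but half of it controls the pre-nucleolus. The following is a corrected form of Theorem 4.3 of Meinhardt (2015).

**Theorem 6.1.** *Assume* (H). *Let $w$ be a related game in which each $S_{ij}$ is most effective for $(i,j)$ at $x$, possibly with ties. Then $\nu(w)=x$. This applies to every related game with $\|w-v\|\le\mathsf C/2$.*

*Proof.* The games $w_t:=(1-t)v+tw$ are related to $v$. For $0\le t<1$ they satisfy the strict inequalities (4.1) at $x$. The set $J:=\{t\in[0,1)\mid\nu(w_t)=x\}$ contains $0$ by (F1), and it is closed in $[0,1)$ by (F3).

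Let $t\in J$, and let $t'\in[0,1)$ be close to $t$. By (F3), the strict inequalities also hold in $w_{t'}$ at $\nu(w_{t'})$. By (F1) this vector is then a $\sigma$-point of $w_{t'}$, so it equals $x$ by Lemma 4.1. Thus $J$ is also open in $[0,1)$. It follows that $J=[0,1)$, and (F3) gives $\nu(w)=x$.

For the last statement, let $T\in\mathcal G_{ij}\setminus\{S_{ij}\}$, and choose a player $k$ who belongs to exactly one of $T$ and $S_{ij}$. Player $j$ belongs to neither. By (3.2), both vectors $x\pm\mathsf C(\mathbf 1_k-\mathbf 1_j)$ lie in the closure of $[\gamma]$, where $e^v(S_{ij},\cdot)-e^v(T,\cdot)$ is non-negative. At one of them this difference is smaller by $\mathsf C$ than at $x$. Hence
$$e^v(S_{ij},x)-e^v(T,x)\ge\mathsf C .$$
Changing each coalition value by at most $\mathsf C/2$ leaves the difference non-negative. ∎

## 7 Concluding Remarks

Whether $x$ remains the pre-nucleolus can be guaranteed by inspecting the excesses at $x$. Whether it remains the only pre-kernel point also depends on payoff vectors outside its class, and Example 4.2 shows that the inscribed ellipsoid does not detect them. The bound $\rho$ accounts for these vectors, at the price of a very large number of linear programs. We do not know an efficient way to compute $\rho$, nor whether the behaviour in Example 4.2 can occur with fewer than seven players.
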